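# The Write Cost of Backpropagation: Tight I/O Trade-offs and a Dichotomy for Exact Scan Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

FlashAttention and FlashBoB evaluate derivatives of softmax attention at the asymptotic memory traffic of the forward pass, and they can do so with only linearly many writes to high-bandwidth memory (HBM). These kernels were derived by hand. We ask which of the two properties survives differentiation in general, for exact real programs built from arithmetic, square roots, exponentials and logarithms.

Traffic always survives. Every straight-line program has a gradient program with the same traffic and on-chip memory up to constant factors, at the price of extra arithmetic. The write count does not survive. We classify *scan attention* layers, in which each query runs a nondegenerate scalar recurrence that is rational in its state and the exponentiated score. Fix the head dimension, and let $N$ be the sequence length and $M$ the on-chip memory size, with $1\lesssim M\le N$. If the recurrence reduces to a linear filter on the keys or values, derivatives of every fixed order take $O(N)$ writes and $O(N^2/M)$ traffic. Otherwise, for $N\lesssim W\le N^2/M$, the optimal backward pass with $W$ writes takes $\Theta(N^4/(WM^2))$ traffic and $\Theta(N^4/(WM))$ exponentials and logarithms. Stick-breaking attention is of the second kind. With linear writes, its backward pass requires $\Theta(N^3/M^2)$ traffic, although its forward pass takes $O(N^2/M)$. The lower bound does not assume that the program ever forms an attention score.

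## 1 Introduction

The speed of exact attention depends on how it moves data between HBM and on-chip SRAM. FlashAttention [7] organizes the forward and backward passes into tiles. Givans, Crawshaw and Liu [9] carry this design to the second derivative. Their FlashBoB kernel saves a few scalars per row, makes one row-major and one column-major pass, and writes every output once. It needs neither atomic adds nor a quadratic intermediate tensor. They leave other attention normalizations open, and their optimality theorem is restricted to algorithms that recompute scores in the standard way.

The question behind this work is whether an efficient forward kernel always has an equally efficient derivative. For arithmetic, the Baur–Strassen theorem [2] says yes. For data movement, practice suggests a difficulty. Stick-breaking attention [18] has a tiled forward kernel of the usual kind, but its backward kernel sends atomic adds to both the key and value gradients. A suitable identity, like the affine fusion behind FlashBoB, might conceivably remove them.

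We prove that no exact identity can do so. A backward pass for this layer must make quadratically many writes or do superquadratic work. We also determine the whole trade-off and identify every scalar scan that suffers from it. Our contributions are the following.

- **Differentiation preserves traffic.** A straight-line program with $T$ transfers, where $T$ is at least the input and SRAM sizes, has a gradient program with $O(T)$ transfers and $O(M)$ SRAM. Its writes can be reduced to $O(W')$ at traffic $O(MT^2/W')$, down to the input size plus the SRAM size plus the original write count (Theorem 4.1).
- **A lower bound without a recomputation assumption.** For stick-breaking attention, and every scan that fails two explicit identities, an exact backward pass with $W$ writes needs $\Omega(N^4/(WM^2))$ transfers when $M\le N\le W\le 2^{-11}N^2$ (Theorem 4.5). The program may apply $\exp$ and $\log$ to any values and use any real constants.
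- **A dichotomy with matching algorithms.** A scan that satisfies either identity has FlashBoB-style kernels of every fixed order. For all other scans, a two-pass algorithm meets the lower bound at fixed head dimension (Corollary 4.6).

## 2 Related Work

**Attention I/O.** Saha and Ye [16] prove lower bounds for attention algorithms that compute $QK^\top$ explicitly, building on the red-blue pebble game [11]. Bounds under similar restrictions are known for the backward pass [13, 3] and the double backward pass [9]. In the large-cache regime, these works find the same traffic for softmax attention and its derivatives. We exhibit layers with a polynomial gap between the two when writes are limited.

**Asymmetric reads and writes.** Carson et al. [5] study which algorithms can avoid writes. Blelloch et al. [4] prove read–write trade-offs for fixed computation graphs, and show for edit distance that leaving the graph can beat its lower bound. Jacob and Sitchinava [12] give lower bounds for permuting indivisible items and for sparse matrix–vector products in a semiring model. Our bound concerns the function being computed, so it also covers algebraic reformulations. We borrow from [4] the device of cutting an execution into pieces with few outputs.

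**Automatic differentiation.** Theorem 4.1 combines reverse mode [2], recursive checkpointing [10] and the phase decomposition of [11]. These ingredients are classical. The main technical work here is the lower bound.

**Algebraic lower bounds.** Our proof passes through a factorization of a Jacobian, of the kind that describes linear data structures [8]. Strong bounds for such factorizations are open for explicit matrices with small entries. We use algebraically independent entries, in the tradition of [17, 14]. Here the independence comes from the exponentials inside attention, through Ax's theorem [1]. Our description of a program's function field is a version of Risch's structure theorem [15].

## 3 Background and Preliminaries

**Two-level programs.** A program is a finite sequence of instructions. It acts on $M$ real registers (SRAM), initially zero, and an unbounded HBM that initially holds the input.

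- A *transfer* reads one HBM word into a register or writes one register to HBM. Every output must be written. An atomic add counts as a read and a write.
- An *operation* sets a register to a real constant, copies a register, or applies one of $+,-,\times,\div,\sqrt{\ },\exp,\log$. Divisors must be nonzero, and arguments of $\sqrt{\ }$ and $\log$ must be positive.

We write $T$ for the number of transfers, $W$ for the writes among them, $Z$ for the number of operations, and $X$ for the exponentials and logarithms among those. For head dimension $d$, the write-once discipline of [9] gives $W=O(Nd)$.

Our lower bound needs correctness only on some nonempty open set of inputs. It therefore also bounds the worst-case cost of programs with finitely many comparisons, such as running maxima. Indeed, we can shrink the open set until each tested value vanishes identically or has constant sign, after which the program is straight-line.

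**Scan attention.** Let $Q,K,V\in\mathbb R^{N\times d}$ have rows $q_i,k_i,v_i$, and let $S_{ij}=\tau q_i^\top k_j$ with $\tau=1/\sqrt d$. A *scan* consists of an open interval $J$, an initial state $s_*\in J$, an update $F:J\times\mathbb R\to J$ and a readout $H:J\times\mathbb R\to\mathbb R$. Both $F(s,z)$ and $H(s,z)$ are rational functions of $s$ and $e^z$ whose denominators do not vanish on $J\times\mathbb R$. We require $F(s_*,\cdot)$ to be nonconstant. Query $i$ visits keys $j=i-1,\dots,1$ and computes

$$
s_{ii}=s_*,\qquad s_{ij}=F(s_{i,j+1},S_{ij}),\qquad P_{ij}=H(s_{i,j+1},S_{ij}),\qquad o_i=\sum_{j<i}P_{ij}v_j .
$$

Stick-breaking attention [18], also called geometric attention [6], has $s_*=1$, $F=s(1-\sigma(z))$ and $H=s\,\sigma(z)$, where $\sigma$ is the logistic function.

Throughout, $C$ denotes a sufficiently large constant. For $Cd\le M\le Nd$, any scan can be evaluated by keeping $\Theta(M/d)$ queries on chip and streaming the keys and values. This takes $O(Nd)$ writes, $O(N^2d^2/M)$ transfers and $O(N^2)$ exponentials.

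**The backward pass.** Given $Q,K,V$ and $dO$, the backward pass returns the gradients $dQ,dK,dV$ of $\langle dO,O\rangle$. In particular, $dV=P^\top dO$. Any state saved by a forward pass is charged to the same program.

## 4 Derivative Kernels: Algorithms and Analysis

We first differentiate arbitrary programs (§4.1). We then isolate the scans that behave like softmax (§4.2), give an algorithm for the others (§4.3), and prove it optimal (§4.4).

### 4.1 Differentiating an arbitrary program

**Theorem 4.1 (Traffic and writes of a gradient).** *Suppose a program computes a function $f$ of $n$ variables on an open set, using $M$ registers, $T\ge\max(n,M)$ transfers, $W$ writes and $Z\ge1$ operations. Then $(x,u)\mapsto Df(x)^\top u$ can be computed with $O(M)$ registers and either of the following costs.*

*(a) For any fixed $\varepsilon>0$: $O(T)$ transfers and $O(T+Z(1+Z/T)^\varepsilon)$ operations. The constants, including that for the registers, depend on $\varepsilon$.*

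*(b) For any integer $1\le b\le T/M$: $O(n+W+T/b)$ writes, $O(bMT)$ transfers and $O(bM(T+Z))$ operations.*

The proof is in Appendix A.

*Remark.* Iterating (a) preserves traffic at every fixed derivative order. This recovers the $O(N^2d^2/M)$ traffic of FlashBoB without using any property of softmax, though with more arithmetic and more writes. Conversely, [9] shows that the double backward pass contains forward attention as a special case. So for $M\le Nd$, the two problems have the same optimal traffic up to constant factors in traffic and SRAM, with no score-recomputation assumption.

### 4.2 Removable scans

**Definition 4.2.** A scan is *removable* if, for some constant $\lambda$, one of the following holds on $J\times\mathbb R^2$:

$$
\partial_z\,F(F(s,z),z')=\lambda\,\partial_{z'}F(F(s,z),z'),\tag{K}
$$

$$
\partial_s\,H(F(s,z),z')=\lambda\,\partial_sH(s,z).\tag{V}
$$

If $F_s\equiv0$ then (K) holds, and if $H_s\equiv0$ then (V) holds. Otherwise put $s'=F(s,z)$ and

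$$
\Lambda_K=\frac{F_s(s',z')\,F_z(s,z)}{F_z(s',z')},\qquad
\Lambda_V=\frac{H_s(s',z')\,F_s(s,z)}{H_s(s,z)} .
$$

These are nonzero rational functions of $(s,e^z,e^{z'})$, and the scan is removable exactly when one of them is constant. The following examples all have $J=(0,\infty)$ and $s_*=1$.

| Layer | $F$ | $H$ | Classification |
|---|---|---|---|
| Softmax numerator | $s+e^z$ | $e^z$ | removable by (V) |
| Cumulative scores | $se^z$ | any | removable by (K) |
| Stick-breaking | $s(1-\sigma(z))$ | $s\,\sigma(z)$ | not removable: $\Lambda_K=\frac{\sigma(z)}{\sigma(z')}$, $\Lambda_V=e^{-z}\sigma(z')$ |
| Running-sum softmax | $s+e^z$ | $\frac{e^z}{s+e^z}$ | not removable: $\Lambda_K=e^{z-z'}$, $\Lambda_V=\frac{e^{z'-z}(s+e^z)^2}{(s+e^z+e^{z'})^2}$ |

**Proposition 4.3 (Write-once kernels).** *For a removable scan and $Cd\le M\le Nd$, the reverse-mode derivative of every fixed order can be computed with $O(Nd)$ writes, $O(N^2d^2/M)$ transfers and $O(N^2)$ exponentials. The constants depend on the scan and the order.*

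Identity (K) moves the recurrence onto the keys, and identity (V) moves it onto the values. Appendix B gives the proof.

### 4.3 Algorithm

For a general scan, let $dP_{ij}=do_i^\top v_j$, and let $\bar s_{ij}$ be the derivative of $do_i^\top o_i$ with respect to $s_{ij}$. With all partial derivatives evaluated at $(s_{i,j+1},S_{ij})$,

$$
\bar s_{i1}=0,\qquad
\bar s_{i,j+1}=H_s\,dP_{ij}+F_s\,\bar s_{ij},\qquad
dS_{ij}=H_z\,dP_{ij}+F_z\,\bar s_{ij}. \tag{1}
$$

Across any interval of columns, the adjoints therefore satisfy $\bar s_{\rm entry}=\gamma+\rho\,\bar s_{\rm exit}$. Starting from $(\gamma,\rho)=(0,1)$, the coefficients accumulate in scan order by $\gamma\gets\gamma+\rho H_s\,dP_{ij}$ followed by $\rho\gets\rho F_s$.

**Algorithm 1 (two-pass scan backward with write budget $W$).** Set $B=\Theta(M/d)$ and $b=B\lceil N^2/(WB)\rceil$. Split the columns into *stretches* of length $b$, each made of blocks of $B$ columns.

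*Pass 1 (row-major).* For each block of $B$ rows:

1. Stream all keys and values in scan order. Carry each row's state and its gradient in $q_i$, and accumulate $dq_i$ by forward mode.
2. For each row and stretch, write the entry state and $(\gamma,\rho)$.
3. Write $dq_i$. Sweep the saved pairs backward and write the exit adjoint of every stretch.

*Pass 2 (column-major).* Keep a block of $B$ columns and their accumulators on chip. For each block of $B$ rows:

4. Stream the stretch that contains these columns once. From the saved values, obtain each row's state on entering the column block and its adjoint on leaving it.
5. One row at a time, store the $B$ states on chip and apply (1). Add $\tau\,dS_{ij}q_i$ to $dk_j$ and $P_{ij}do_i$ to $dv_j$.

After the last row block, write $dk_j$ and $dv_j$.

**Theorem 4.4 (Upper bound).** *For any scan, $Cd\le M\le Nd$ and $Nd\le W\le N^2d/M$, Algorithm 1 computes the backward pass with $O(W)$ writes, $O(N^4d^3/(WM^2))$ transfers and $O(N^4d/(WM))$ exponentials.*

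The cost count is in Appendix B.

### 4.4 Lower bound and optimality

**Theorem 4.5 (Lower bound).** *Consider a scan that is not removable, any $d\ge1$, and $M\le N\le W\le2^{-11}N^2$. Every program that computes $dV$ exactly on a nonempty open set, with $M$ registers and at most $W$ writes, satisfies*

$$
X\ge 2^{-20}\,\frac{N^4}{WM},\qquad T\ge2^{-25}\,\frac{N^4}{WM^2}.
$$

The proof, in Appendix C, has three steps. First, Ax's theorem lets us differentiate any correct program as though the scores were independent variables. Second, the resulting Jacobian of $p$ chosen outputs factors through fewer than $2W$ stored values. Once the at most $2pW$ coefficients of the outer factor are treated as scalars, its entries span a space of dimension $O(MX)$. Third, for a scan that is not removable, the same entries span dimension $\Omega(pN^2)$ when $p$ is a small multiple of $N^2/W$.

**Corollary 4.6 (Dichotomy).** *Fix a scan and $d$. Let $C\le M\le N$ and $CN\le W\le N^2/M$, where $C$ depends on the scan and $d$.*

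1. *If the scan is removable, its backward pass takes $O(N)$ writes, $O(N^2/M)$ transfers and $O(N^2)$ exponentials.*
2. *Otherwise, among backward programs with at most $W$ writes, the least possible costs are*

$$
T=\Theta\!\left(\frac{N^4}{WM^2}\right),\qquad X=\Theta\!\left(\frac{N^4}{WM}\right),
$$

*and Algorithm 1 attains both.*

*Proof.* Combine Proposition 4.3, Theorem 4.4 with a constant fraction of the write budget, and Theorem 4.5. ∎

*Remark.* In the second case, linear writes make the backward pass more expensive than the forward pass by a factor $\Omega(N/M)$. Matching the forward traffic $T_f=\Theta(N^2/M)$ requires $\Omega(N^2/M)$ writes. Throughout the range, the optimal traffic is $\Theta(T_f^2/W)$. Hence the general trade-off of Theorem 4.1(b) is optimal up to a factor $O(M)$, and optimal up to a constant for fixed SRAM size.

## 5 Discussion

The two resources controlled by FlashBoB behave differently under differentiation. Low traffic passes from any program to its derivatives. Few writes require structure, and among scalar scans that structure is exactly (K) or (V). Both identities can be checked symbolically before a kernel is written. When they fail, an exact backward pass with quadratic work must make quadratically many writes at fixed $M$ and $d$. The implementer can spend them on atomic adds, as in [18], or on checkpoints, as in Algorithm 1.

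**Limitations.** The results concern exact real arithmetic. They say nothing about approximate gradients or floating-point stability. They are also asymptotic, with unoptimized constants, and we report no measurements. The bounds of Theorems 4.4 and 4.5 differ by $O(d^3)$ in traffic and $O(d)$ in exponentials. The factor $M$ in Theorem 4.1(b) remains open, as does the classification of scans with vector-valued state.

## References

[1] J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 1971.

[2] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science* 22, 1983.

[3] R. Bentley et al. Locality, parallelism, and sparsity in exact self-attention on multicores. arXiv:2612.47712.

[4] G. Blelloch, J. Fineman, P. Gibbons, Y. Gu and J. Shun. Efficient algorithms with asymmetric read and write costs. *ESA*, 2016.

[5] E. Carson et al. Write-avoiding algorithms. *IPDPS*, 2016.

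[6] R. Csordás, K. Irie and J. Schmidhuber. The neural data router. *ICLR*, 2022.

[7] T. Dao, D. Fu, S. Ermon, A. Rudra and C. Ré. FlashAttention: Fast and memory-efficient exact attention with IO-awareness. *NeurIPS*, 2022.

[8] Z. Dvir, A. Golovnev and O. Weinstein. Static data structure lower bounds imply rigidity. *STOC*, 2019.

[9] A. Givans, M. Crawshaw and M. Liu. FlashBoB: I/O-efficient exact backward-over-backward for softmax attention. arXiv:2609.24089.

[10] A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software* 1, 1992.

[11] J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. *STOC*, 1981.

[12] R. Jacob and N. Sitchinava. Lower bounds in the asymmetric external memory model. *SPAA*, 2017.

[13] X. Li et al. On fine-grained I/O complexity of attention backward passes. arXiv:2410.09397.

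[14] S. Lokam. Complexity lower bounds using linear algebra. *Foundations and Trends in Theoretical Computer Science* 4, 2009.

[15] R. Risch. Algebraic properties of the elementary functions of analysis. *American Journal of Mathematics* 101, 1979.

[16] B. Saha and C. Ye. The I/O complexity of attention, or how optimal is Flash Attention? arXiv:2402.07443.

[17] V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity* 6, 1997.

[18] S. Tan, S. Yang, A. Courville, R. Panda and Y. Shen. Scaling stick-breaking attention: An efficient implementation and in-depth study. *ICLR*, 2025.

## Appendix A. Proof of Theorem 4.1

Give every write a fresh HBM cell. The *adjoint* of a value is the derivative of $\langle u,f\rangle$ with respect to it. The adjoint of a cell is the sum of the adjoints of its reads, plus the corresponding entry of $u$ if the cell is an output.

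Cut the program into blocks, closing a block once it has $bM$ transfers or $\lceil bMZ/T\rceil$ operations. There are at most $2T/(bM)+1\le3T/(bM)$ blocks. Run the program once and save the registers at the start of each block. This adds $O(T/b)$ writes.

**Part (a).** Take $b=1$. Initialize the cell adjoints to zero, or to the entry of $u$ for an output. Process the blocks from last to first, keeping the register adjoints on chip.

For each block, fetch its saved registers, the values it reads from earlier cells, and the current adjoints of the cells it writes. Keep on chip any cell that it both writes and reads. The block is now a transfer-free program on $O(M)$ registers. Reverse it on chip, and add the results to the adjoints of the earlier cells. This takes $O(M)$ transfers per block and $O(T)$ in total.

For the on-chip reversal we use recursive checkpointing [10]. Split the block into $\nu\le\lceil Z/T\rceil$ chunks of at most $M$ operations. One chunk can be reversed by storing all its intermediate values. Let $r=\lceil1/\varepsilon\rceil$. To reverse a range of chunks, split it evenly into at most $\lceil\nu^{1/r}\rceil$ parts and treat them from last to first. For each part, recompute its entry state from that of the range and recurse.

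The recursion has depth at most $r$, so it uses $O(rM)$ registers and repeats each operation $O(r\nu^{1/r})$ times. Copying states costs $O(rM)$ per chunk. Summing over the blocks gives the operation bound.

**Part (b).** Consider one read. Suppose we know the adjoints of the exit registers of its block and of all cells written later in that block. Replay the block in forward mode, with tangent one on this read and tangent zero on all other reads and on the entry registers. At each later write, add the tangent times the adjoint of the written cell to a running sum. At the end, add the inner product of the register tangents with the exit adjoints.

Every dependency path from the read passes either through a first write in the block or, failing that, through an exit register. The sum is therefore the adjoint of the read. The replay costs $O(bM)$ reads and $O(bM(1+Z/T))$ operations, and makes no writes. The adjoint of an entry register is obtained in the same way.

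Process the blocks from last to first, and within each block process its written cells from last to first. For each cell, replay once for each of its reads, sum the results on chip, and write the adjoint once. Every read of a cell follows its creation, so all required adjoints are available. After finishing a block, compute and write its $M$ entry adjoints. Treat the input cells last.

There are at most $T+3T/b\le4T$ replays and $O(n+W+T/b)$ writes. ∎

## Appendix B. Proofs of Proposition 4.3 and Theorem 4.4

**Proof of Proposition 4.3.** Within row $i$, write $z_u=S_{i,i-u}$, $s_u=s_{i,i-u}$ and $P_u=P_{i,i-u}$. Thus $s_0=s_*$, $s_u=F(s_{u-1},z_u)$ and $P_u=H(s_{u-1},z_u)$.

Suppose (K) holds. Then $F(F(s,z),z')$ is constant in the direction $(1,-\lambda)$ of the $(z,z')$ plane, so it equals $F(F(s,0),z'+\lambda z)$. Define constants $s^\circ_0=s_*$ and $s^\circ_u=F(s^\circ_{u-1},0)$. By induction,

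$$
s_u=F(s^\circ_{u-1},\tilde z_u),\qquad \tilde z_u=z_u+\lambda\tilde z_{u-1},\qquad \tilde z_0=0 .
$$

Filter the keys by $\tilde k_j=k_j+\lambda\tilde k_{j+1}$, with $\tilde k_{N+1}=0$. Then $\tilde z_{i-j}=\tau q_i^\top(\tilde k_j-\lambda^{i-j}\tilde k_i)$. Hence $P_{ij}$ is a formula in $q_i,\tilde k_i,k_j,\tilde k_{j+1}$, with constants depending on $i-j$.

Suppose (V) holds. Then $H(F(s,z),z')-\lambda H(s,z)$ does not depend on $s$. Call it $\chi(z,z')$. We get $P_{u+1}=\lambda P_u+\chi(z_u,z_{u+1})$. Put $\chi_{i,i-1}=H(s_*,S_{i,i-1})$ and $\chi_{il}=\chi(S_{i,l+1},S_{il})$ for $l<i-1$. Then $P_{ij}=\sum_{l=j}^{i-1}\lambda^{l-j}\chi_{il}$, and

$$
o_i=\sum_{l<i}\chi_{il}\,\tilde v_l,\qquad \tilde v_l=v_l+\lambda\tilde v_{l-1},\qquad\tilde v_0=0 .
$$

In both cases,

$$
\langle dO,O\rangle=\sum_{j<i}\phi_{ij}(r_i,c_j).
$$

Here the records $r_i,c_j$ have $O(d)$ entries, consisting of input rows and linearly filtered input rows. Each $\phi_{ij}$ takes $O(d)$ operations, of which $O(1)$ are exponentials.

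The records can be formed with $O(Nd)$ transfers. Keeping $\Theta(M/d)$ records on chip, a row-major pass computes the gradients in the $r_i$, and a column-major pass computes those in the $c_j$. Transposing the filters takes another $O(Nd)$ transfers. This gives the stated costs at first order.

Pairing this gradient with upstream matrices yields a directional derivative of the sum. That derivative has the same form, with the records enlarged by those of the upstream matrices. Induction gives every fixed order. ∎

**Proof of Theorem 4.4.** Correctness follows from (1) and the chain rule. Each step uses $O(Bd)$ registers. Since $W=O(N^2/B)$, we have $B\le b=O(N^2/W)$. The number of writes is $O(Nd+N\lceil N/b\rceil)=O(W)$.

Pass 2 visits $O((N/B)^2)$ pairs of blocks. Each visit costs $O(bd)$ transfers and $O(Bb)$ exponentials, which gives the claimed totals. Pass 1 costs $O(N^2d/B+W)$ transfers and $O(N^2)$ exponentials, and both are within those totals. ∎

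## Appendix C. Proof of Theorem 4.5

Let $x$ list the entries of $Q,K,V,dO$. Restrict the program to an open ball $U$ on which it is correct, and fix $x_0\in U$. Every value in the program is a real-analytic function on $U$.

Append, free of charge, a computation of all $E_{ij}=e^{S_{ij}}$ with $j<i$. Let $\mathbb F$ be the field of functions generated over $\mathbb R(x)$ by all the values. An *exponent* is the argument of an $\exp$ instruction or the result of a $\log$ instruction. For every exponent $g$, both $g$ and $e^g$ lie in $\mathbb F$.

### C.1 Differentiating with respect to a score

We use the following case of Ax's theorem [1, Theorem 3]. *If analytic functions $g_1,\dots,g_r$ on $U$ are linearly independent over $\mathbb Q$ modulo constants, then*

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(g_1,\dots,g_r,e^{g_1},\dots,e^{g_r})\ \ge\ r+\operatorname{rank}(\partial g/\partial x).
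$$

It implies

$$
\operatorname{trdeg}_{\mathbb R(x)}\mathbb R(x,g_1,\dots,g_r,e^{g_1},\dots,e^{g_r})\ge r. \tag{2}
$$

To see this, add coordinates of $x$ to the $g$'s to obtain a $\mathbb Q$-basis, modulo constants, of the span of the $g$'s and all coordinates. Say $r'$ coordinates are added. The enlarged list has Jacobian rank $\dim U$, so the theorem gives transcendence degree at least $r+r'+\dim U$. Removing the $r'$ added exponentials and passing to the base field $\mathbb R(x)$ leaves at least $r$.

**Lemma C.1.** *Let $\pi$ be a real linear functional on the analytic functions on $U$ that vanishes on constants. There is a derivation $\delta:\mathbb F\to\mathbb F$ that vanishes on $\mathbb R(x)$ and satisfies, for every exponent $g$,*

$$
\delta(e^g)=e^g\bigl(\delta g+\pi(g)\bigr). \tag{3}
$$

*Proof.* We extend $\delta$ one instruction at a time. We maintain that the transcendence degree of the current field over $\mathbb R(x)$ equals the $\mathbb Q$-dimension, modulo constants, of the exponents seen so far.

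Rational operations do not enlarge the field. A square root gives an algebraic extension, to which $\delta$ extends uniquely. Now consider an $\exp$ or $\log$ instruction with exponent $g$. One of $g$ and $e^g$ is already in the field.

If $g$ is independent of the earlier exponents modulo constants, then (2) shows that the new value is transcendental over the current field. We may choose its derivative freely, and we choose it to satisfy (3).

Otherwise $ng=\sum_an_ag_a+\text{const}$, for integers $n\ne0$ and $n_a$ and earlier exponents $g_a$. Then $(e^g)^n$ is a constant multiple of $\prod_a(e^{g_a})^{n_a}$. The extension is algebraic, so $\delta$ extends uniquely. Taking logarithmic derivatives gives

$$
n\,\frac{\delta(e^g)}{e^g}=\sum_an_a\bigl(\delta g_a+\pi(g_a)\bigr)=n\bigl(\delta g+\pi(g)\bigr),
$$

which is (3). The invariant is preserved in both cases. ∎

For $j<i$, apply the lemma to

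$$
\pi_{ij}(g)=\frac1\tau\,\frac{\partial^2g}{\partial Q_{i1}\,\partial K_{j1}}(x_0),
$$

and call the resulting derivation $\delta_{ij}$. The number $\pi_{ij}(S_{i'j'})$ is $1$ if $(i,j)=(i',j')$ and $0$ otherwise. Thus the scores are linearly independent modulo constants, and by (2) the $E_{ij}$ are algebraically independent over $\mathbb R(x)$. On the field that they generate over $\mathbb R(x)$, the derivation $\delta_{ij}$ acts as $E_{ij}\,\partial/\partial E_{ij}$. This is differentiation with respect to the score $S_{ij}$, with $dO$ and all other scores held fixed.

Write $\boldsymbol\pi(g)=(\pi_{ij}(g))_{j<i}$ and $\boldsymbol\delta y=(\delta_{ij}y)_{j<i}$. The first vector has real entries, and the second has entries in $\mathbb F$.

### C.2 What a program with few writes can compute

Cut the original program into *epochs* after every $M$-th write, and ignore its instructions after the last write. Let $\Gamma_a$ be the real span of the vectors $\boldsymbol\pi(g)$, over the exponents $g$ of epoch $a$. Put $D=\sum_a\dim\Gamma_a$.

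**Lemma C.2.** *We have $D\le X$ and $D\le18MT$.*

*Proof.* The first bound is immediate. For the second, also cut after every $M$-th transfer. The program writes all of $dV$, so $T\ge N\ge M$, and there are at most $3T/M$ pieces.

Within a piece, every exponent is a smooth function, near $x_0$, of the same $2M$ or fewer values $y_\mu$: the entry registers and the words read. By the chain rule, $\boldsymbol\pi(g)$ is a real combination of the vectors $\boldsymbol\pi(y_\mu)$ and the vectors

$$
\left(\frac{\partial y_\mu}{\partial Q_{i1}}(x_0)\,\frac{\partial y_{\mu'}}{\partial K_{j1}}(x_0)\right)_{j<i}.
$$

Each piece therefore contributes dimension at most $2M+4M^2\le6M^2$. ∎

**Lemma C.3.** *Let $Y_1,\dots,Y_p$ be sums of outputs of the program. There is a field $\mathbb R(x)\subseteq\mathbb K\subseteq\mathbb F$, of transcendence degree at most $2pW$ over $\mathbb R(x)$, such that the elements $\delta_{ij}Y_l$ span a $\mathbb K$-vector space of dimension at most $2MD$.*

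*Proof.* The *boundary values* of an epoch are the words it writes and, unless it is the last epoch, the registers at its end. Each epoch has at most $2M$ boundary values, and there are fewer than $2W$ in total.

Inputs and constants have $\boldsymbol\delta=0$. For any other operation, $\boldsymbol\delta$ of the result is an $\mathbb F$-linear combination of $\boldsymbol\delta$ of the operands, plus a multiple of $\boldsymbol\pi(g)$ if the operation has an exponent $g$. This follows from the rules for derivations and from (3). So for a boundary value $w$ of epoch $a$,

$$
\boldsymbol\delta w=\beta_w+\bigl(\text{an $\mathbb F$-combination of the }\boldsymbol\delta w'\text{ for boundary values $w'$ of earlier epochs}\bigr),
$$

where $\beta_w$ lies in the $\mathbb F$-span of $\Gamma_a$. By induction over the epochs, every $\boldsymbol\delta w$ is an $\mathbb F$-combination of the vectors $\beta_{w'}$. Outputs are boundary values, so

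$$
\boldsymbol\delta Y_l=\sum_wA_{lw}\,\beta_w,\qquad A_{lw}\in\mathbb F .
$$

Let $\mathbb K$ be generated over $\mathbb R(x)$ by the at most $2pW$ elements $A_{lw}$. Expand each $\beta_w$ in a real basis of the space $\Gamma_a$ of its epoch. These expansions have at most $2MD$ coefficients in total. The basis vectors are real and the $A_{lw}$ lie in $\mathbb K$, so every $\delta_{ij}Y_l$ is a $\mathbb K$-linear combination of those coefficients. ∎

### C.3 The Jacobian of a scan that is not removable

Fix a row and index it in scan order, as in Appendix B. Write $E_u=e^{z_u}$. The *level* of a nonconstant rational function of $E_1,E_2,\dots$ is the largest $u$ such that it depends on $E_u$. Functions of distinct levels are algebraically independent over $\mathbb R(x)$, since each involves a variable that is absent from all those of lower level.

The state $s_u$ has level $u$. For $u=1$ this is the assumption on $F(s_*,\cdot)$. For $u\ge2$, the inductive hypothesis makes $s_{u-1},E_u,E_{u+1}$ algebraically independent. Every nonzero rational function therefore stays nonzero when evaluated at them. In particular, $\partial s_u/\partial z_u=F_z(s_{u-1},z_u)\ne0$.

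Since the scan is not removable, $F_s$ and $H_s$ are nonzero and $\Lambda_K$ and $\Lambda_V$ are nonconstant. Set $G_1=1$, and for $u\ge2$ define the nonzero elements

$$
G_u=\prod_{v=2}^uF_s(s_{v-1},z_v),\qquad
\alpha_u=H_s(s_{u-1},z_u)\,G_{u-1},\qquad
\eta_u=\frac{F_z(s_{u-1},z_u)}{G_u}.
$$

The chain rule gives

$$
\frac{\partial P_u}{\partial z_\kappa}=\eta_\kappa\,\alpha_u\quad(2\le\kappa<u),\qquad
\frac{\partial P_u}{\partial z_\kappa}=0\quad(\kappa>u). \tag{4}
$$

**Lemma C.4.** *For $u\ge2$, each of $\alpha_{u+3}/\alpha_u$ and $\eta_u/\eta_{u+3}$ is nonconstant and has level in $\{u+1,u+2,u+3\}$.*

*Proof.* Direct substitution gives

$$
\frac{\alpha_{u+1}}{\alpha_u}=\Lambda_V(s_{u-1},z_u,z_{u+1}),\qquad
\frac{\eta_u}{\eta_{u+1}}=\Lambda_K(s_{u-1},z_u,z_{u+1}).
$$

Let $\Lambda$ be either function. Set $\epsilon=1$ if $\Lambda$ depends on $z'$, set $\epsilon=0$ if it depends on $z$ but not on $z'$, and set $\epsilon=-1$ if it depends only on $s$. By the independence above, and because $s_{u-1}$ has level $u-1$, the element $\Lambda(s_{u-1},z_u,z_{u+1})$ has level exactly $u+\epsilon$.

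A product of three consecutive such ratios has a unique factor of highest level. The product therefore has that level, which is $u+2+\epsilon$. ∎

### C.4 Completing the proof

Set $p=\lfloor N^2/(512W)\rfloor$. The hypotheses give

$$
4\le p\le N/512,\qquad p\ge N^2/(1024W).
$$

List the columns $3,6,\dots,3\lfloor N/8\rfloor$ in decreasing order, which is scan order. From the start of this list, form $\nu=\lfloor N/(16p)\rfloor$ consecutive groups of $2p$ columns. In each group, call the first $p$ columns *sources* and the last $p$ *targets*.

We use the rows $i>N/2$. In each of them, every listed column has scan position at least $2$. A *segment* is a pair $(i,t)$ of such a row and a group. The number $m$ of segments satisfies

$$
m\ \ge\ \frac N2\cdot\frac N{32p}\ \ge\ 8W .
$$

For $1\le l\le p$, let $Y_l$ be the sum of $dV_{j1}$ over the $l$-th targets $j$ of all groups. Let $\eta_{itr}$ be the value of $\eta$ at the $r$-th source of segment $(i,t)$, and let $\alpha_{itl}$ be the value of $\alpha$ at its $l$-th target. Recall that $dV_{j1}=\sum_{i>j}dO_{i1}P_{ij}$. If $j$ is the $r$-th source of group $t$, then (4) gives

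$$
\delta_{ij}Y_l=\eta_{itr}\,c_{itl},\qquad c_{itl}=dO_{i1}\sum_{t'\ge t}\alpha_{it'l}. \tag{5}
$$

Consider the family of $2pm$ elements $\eta_{itr}$ and $c_{itl}$. The $c$'s are an invertible $\mathbb R(x)$-linear transform of the $\alpha$'s. Hence the field generated by this family over $\mathbb R(x)$ contains, for each segment, the $p-1$ ratios of consecutive source $\eta$'s and the $p-1$ ratios of consecutive target $\alpha$'s.

Within a row, Lemma C.4 places the levels of these ratios in disjoint windows. Different rows involve disjoint sets of variables $E_{ij}$. The family therefore has transcendence degree at least $(2p-2)m$ over $\mathbb R(x)$.

Let $\mathbb K$ be the field from Lemma C.3. Over $\mathbb K$, the family has transcendence degree at least $(2p-2)m-2pW$. So after discarding at most $2m+2pW$ members, the remaining ones are algebraically independent over $\mathbb K$.

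There are $mp^2$ products in (5), and each discarded member occurs in $p$ of them. The products that avoid all discarded members are distinct monomials in algebraically independent elements. They are therefore linearly independent over $\mathbb K$. Lemma C.3 now yields

$$
2MD\ \ge\ mp^2-p(2m+2pW)\ \ge\ p^2\Bigl(\frac m2-2W\Bigr)\ \ge\ 2p^2W\ \ge\ \frac{2N^4}{2^{20}\,W}.
$$

Thus $D\ge2^{-20}N^4/(WM)$, and Lemma C.2 gives both bounds of Theorem 4.5. ∎
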